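\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\temax}{t_{\mathrm{max}}}
\newcommand{\tepoch}{t_{\mathrm{epoch}}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Short Analysis of the $(1+1)$-EA with Archive\\
for Submodular Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximizing a monotone set function $f$ under a monotone cost constraint is a
standard problem in the theory of evolutionary algorithms. The main theorem of
Neumann and Rudolph (2024) states that a $(1+1)$-EA with an archive and a
growing constraint bound reaches the approximation ratio
$(\alpha_f/2)(1-e^{-\alpha_f})$ for all budgets at once, where $\alpha_f$ is
the submodularity ratio of $f$. We give a short, self-contained proof which
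inspects a single epoch of the run, namely the last one that starts with a
fitness on or above a certain straight line. For the same algorithm,
assumptions and running time, the proof gives the larger ratio
$\alpha_f/(1+\alpha_f)$, which is $1/2$ for submodular functions.
\end{abstract}

\section{Introduction}

Coverage, influence maximization and many other selection tasks ask for a set
of high value and bounded cost, where the value of an element shrinks as the
set grows. For monotone submodular functions and a bound on the cardinality,
the greedy method achieves the ratio $1-1/e$~\cite{NWF}, and so does the
multi-objective evolutionary algorithm GSEMO~\cite{FN}. Building on~\cite{ZV},
Qian et al.~\cite{QSYT} treated arbitrary monotone objective and cost
functions. Their ratio is $(\alpha_f/2)(1-e^{-\alpha_f})$, measured against the
optimum for a reduced budget. It was later obtained for all budgets
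simultaneously~\cite{RNNF} and for a faster sliding window
algorithm~\cite{NW}.

Neumann and Rudolph~\cite[Thm.~3]{NR} established this guarantee for a
single-objective algorithm, the $(1+1)$-EA with archive. Their proof follows
the pattern of~\cite{QSYT}. It analyzes the best single element and a chain of
greedy insertions as two separate cases. Along the chain it maintains an
exponential lower bound, using a greedy inequality imported from~\cite{QSYT},
and it tracks a progress measure that has to keep up with the constraint bound.
The two cases are joined at the insertion that exceeds the budget.

For submodular $f$ and linear costs, a different line of work reaches the ratio
$1/2$. Yaroslavtsev et al.~\cite{YZA} analyze their algorithm Greedy+Max by
reserving room for the most expensive element of an optimal solution. Adding
this element either yields half of the optimum, or another element has a large
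gain per cost. Feldman et al.~\cite[Thm.~7]{FNS} give a short proof of this
result in which the value grows linearly with the cost. Closest to our argument
is that of Zhu et al.~\cite[Lemmas~3 and~4]{ZBP}. They design an evolutionary
algorithm with a built-in augmentation step and verify a linear lower bound by
induction over its iterations, with a counter of good mutations and nested case
distinctions. Liu and Qian~\cite{LQ} prove the ratio $1/2$ for the algorithm
of~\cite{QSYT}. These results concern other algorithms, and they do not cover
general objective or cost functions.

We borrow the reserved element and the linear bound from~\cite{YZA,FNS,ZBP}.
Our simplification is to express both alternatives by one inequality and to
apply it in one epoch, the last one whose initial solution meets the linear
bound. Neither an induction over the run nor a progress measure is needed.
Single elements need no separate treatment, and the one insertion that we
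examine stays within the budget. This proves the theorem of~\cite{NR} from the
definitions, with the ratio improved to $\alpha_f/(1+\alpha_f)$.

Section~\ref{sec:prelim} fixes the setting and extracts the one property of the
reduced budget that we use. Section~\ref{sec:archive} describes the algorithm
and proves the theorem. We conclude in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

Let $U$ be a ground set of size $n$, whose subsets we identify with the strings
in $\{0,1\}^n$. We write $X+v=X\cup\{v\}$ and $X-v=X\setminus\{v\}$. For a set
function $g$, let $g(v)=g(\{v\})$ and $g(v\mid X)=g(X+v)-g(X)$. The function
$g$ is \emph{monotone} if $g(v\mid X)\ge 0$ for all $v$ and $X$.

We work in the setting of \cite[Sect.~4]{NR}. The objective
$f\colon 2^U\to\mathbb{R}_{\ge0}$ is monotone, and the budget $B$ is a positive
integer. The cost function $c$ is integer-valued, with $c(\emptyset)=0$ and
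$c(v\mid X)\ge1$ for $v\notin X$.

\begin{definition}\label{def:ratio}
The \emph{submodularity ratio} $\alpha_g$ of a monotone function $g$ is the
largest number in $[0,1]$ such that $g(v\mid X)\ge\alpha_g\, g(v\mid Y)$ for
all $X\subseteq Y\subseteq U$ and $v\notin Y$. If $\alpha_g=1$, then $g$ is
\emph{submodular}.
\end{definition}

The defining inequality holds trivially for $v\in Y$ as well. Adding the
elements of a set $S$ to $Y$ one at a time therefore gives
\begin{equation}\label{eq:sum}
\alpha_f\,\bigl(f(Y\cup S)-f(Y)\bigr)\le\sum_{v\in S}f(v\mid X)
\qquad\text{for all } X\subseteq Y\subseteq U,\ S\subseteq U.
\end{equation}

The guarantee in~\cite{NR} refers to the reduced budget of
\cite[Eq.~(4)]{QSYT}, see also \cite[Sect.~2]{RNNF}. Since costs are evaluated
exactly here, it reads as follows.

\begin{definition}\label{def:budget}
Let $\kappa_c=1-\min_{v\in U}c(v\mid U-v)/c(v)$ be the \emph{curvature} of $c$,
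and put $q=\alpha_c^2(1-\kappa_c)$. For $b\in\{0,\dots,B\}$, let $K_b$ be the
largest size of a set of cost at most $b$, or $1$ if this size is $0$. The
\emph{reduced budget} is
\[
R(b)=\alpha_c\, b\cdot\frac{1+(K_b-1)\,q}{K_b}
    =\alpha_c\, b\left(q+\frac{1-q}{K_b}\right),
\]
and $x_b^*$ denotes a set of maximum $f$-value among those of cost at most
$R(b)$.
\end{definition}

We call the positive integer $w(v)=\max_{X\subseteq U}c(v\mid X)$ the
\emph{weight} of $v$. The reduction ensures that $x_b^*$ fits into the budget
$b$ even if every element is charged its weight. This is obvious for linear
costs, where $w(v)=c(v)$ and $R(b)=b$. In general it is a version of the
curvature estimate used in~\cite{ZV,QSYT}, and we include its proof.

\begin{lemma}\label{lem:budget}
If $c(O)\le R(b)$, then $\sum_{v\in O}w(v)\le b$.
\end{lemma}

\begin{proof}
As all marginal costs are positive, so are $\alpha_c$ and $q$. For $v\notin X$,
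the two definitions give
\[
c(v)\ \ge\ \alpha_c\,c(v\mid X)\ \ge\ \alpha_c^2\,c(v\mid U-v)\ \ge\ q\,c(v).
\]
Hence $w(v)\le c(v)/\alpha_c$, $c(v\mid X)\ge q\,c(v)$ and $q\le1$. In
particular $R(b)\le b$, so $|O|\le K_b$. Let $O\neq\emptyset$ and
$s=\sum_{v\in O}c(v)$, and pick $a\in O$ with $c(a)\ge s/K_b$. Building up $O$
from $a$ shows
\[
R(b)\ \ge\ c(O)\ \ge\ c(a)+q\,(s-c(a))\ \ge\ s\left(q+\frac{1-q}{K_b}\right).
\]
Thus $s\le\alpha_c\,b$, and $\sum_{v\in O}w(v)\le s/\alpha_c\le b$.
\end{proof}

Since $q\le1$, replacing $K_b$ by $K_B$ can only decrease $R(b)$. Our results
therefore hold under that convention, too.

\section{$(1+1)$-EA with Archive}\label{sec:archive}

\subsection{Algorithm}

Algorithm~\ref{alg:ea} restates \cite[Alg.~2]{NR} for
$\temax=B\cdot\tepoch$ steps. Epoch $j$ runs a $(1+1)$-EA under the cost
bound $j$. Offspring that are too expensive for the moment wait in an archive
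$A$ until the bound reaches their cost. Mutation flips every bit independently
with probability $1/n$.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\STATE $x:=0^n$, $x_0:=x$, $A:=\emptyset$
\FOR{$j:=0$ to $B-1$}
  \FOR{$t:=1$ to $\tepoch$}
    \STATE $y:=\text{mutation}(x)$
    \IF{$j<c(y)\le B$ and no $z\in A$ has $c(z)\le c(y)$ and $f(z)>f(y)$}
      \STATE $A:=A\cup\{y\}$
    \ENDIF
    \IF{$c(y)\le j$ and $f(y)\ge f(x)$}
      \STATE $x:=y$
    \ENDIF
  \ENDFOR
  \STATE $A:=\{z\in A: c(z)>j\}$
  \STATE $x:=$ a member of $\{x\}\cup\{z\in A: c(z)\le j+1\}$ of largest
         $f$-value, preferring $A$ in ties
  \STATE $x_{j+1}:=x$
\ENDFOR
\RETURN $x_B$
\end{algorithmic}
\caption{$(1+1)$-EA with archive~\cite{NR}, input: $f,c,B,\tepoch$}
\label{alg:ea}
\end{algorithm}

Here $x_j$ is the current solution at the moment when the bound becomes $j$.
In~\cite{NR} the variable $x_j$ is also updated during epoch $j$, which keeps
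it feasible and can only raise its value. Clearly $c(x_j)\le j$ for all $j$,
and every parent $X$ in epoch $j$ satisfies
\begin{equation}\label{eq:parent}
c(X)\le j\qquad\text{and}\qquad f(x_j)\le f(X)\le f(x_{j+1}).
\end{equation}
The archive enters the analysis only through the next observation.

\begin{lemma}\label{lem:archive}
Let $j<k\le B$. Every offspring $y$ of epoch $j$ with $c(y)\le k$ satisfies
$f(y)\le f(x_k)$.
\end{lemma}

\begin{proof}
If $c(y)\le j$, then $y$ competes with its parent, so
$f(y)\le f(x_{j+1})\le f(x_k)$. Otherwise, after this step $A$ contains some
$z$, possibly $y$ itself, with $c(z)\le c(y)$ and $f(z)\ge f(y)$. This $z$
entered $A$ while the bound was below $c(z)$, and it is not removed before the
selection of $x_{c(z)}$. Hence $f(y)\le f(z)\le f(x_{c(z)})\le f(x_k)$.
\end{proof}

\subsection{Analysis}

As $\alpha_f/(1+\alpha_f)\ge\alpha_f/2\ge(\alpha_f/2)(1-e^{-\alpha_f})$, the
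following theorem contains both assertions of \cite[Thm.~3]{NR}.

\begin{theorem}\label{thm:main}
Let $\temax=B\cdot\tepoch$. If $\tepoch\ge en\ln(nB^2)$, then with probability
at least $1-1/n$ the $(1+1)$-EA with archive satisfies
\begin{equation}\label{eq:goal}
c(x_b)\le b\qquad\text{and}\qquad
f(x_b)\ge\frac{\alpha_f}{1+\alpha_f}\,f(x_b^*)
\end{equation}
for all $b\in\{0,\dots,B\}$ simultaneously. If $\tepoch\ge en\ln(nB)$, then
\eqref{eq:goal} holds for $b=B$ with probability at least $1-1/n$.
\end{theorem}

\begin{proof}
We show that, for each fixed $b$, \eqref{eq:goal} fails with probability at
most $b\,e^{-\tepoch/(en)}$. This gives the second assertion directly, and the
first one by a union bound, since $\sum_{b=0}^B b\le B^2$.

Let $O=x_b^*$ and $\theta=\frac{\alpha_f}{1+\alpha_f}f(O)$. As
$f(x_b)\ge f(\emptyset)$, we may assume $\theta>f(\emptyset)\ge0$, so that
$\alpha_f>0$ and $O\ne\emptyset$. Let $u$ be an element of $O$ of largest
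weight. By Lemma~\ref{lem:budget}, the weights in $O-u$ sum to at most
$b-w(u)$. Put
\[
\rho=\frac{\theta}{b-w(u)+1}>0 .
\]

\paragraph{Good steps.}
For every $X\subseteq U$ there is some $v\in O$ with
\begin{equation}\label{eq:step}
f(X+v)\ \ge\ \min\{\theta,\ f(X)+\rho\,w(v)\}.
\end{equation}
Otherwise $f(X+u)<\theta$ and $f(v\mid X)<\rho\,w(v)$ for all $v\in O$. Then
monotonicity and~\eqref{eq:sum}, with $Y=X+u$ and $S=O-u$, give the
contradiction
\[
f(O)\ \le\ f(X+u)+\frac1{\alpha_f}\sum_{v\in O-u}f(v\mid X)
\ <\ \theta+\frac{\theta}{\alpha_f}\ =\ f(O).
\]
Fix such an element $v(X)$ for every $X$. Call a step with parent $X$
\emph{good} if it flips the bit of $v(X)$ and no other. Whatever happened
before, a step is good with probability
$\frac1n(1-\frac1n)^{n-1}\ge\frac1{en}$. So, except with probability at most
$b\,e^{-\tepoch/(en)}$, each of the epochs $0,\dots,b-1$ contains a good step.

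\paragraph{The last epoch above the line.}
Suppose that each of these epochs contains a good step, and yet
$f(x_b)<\theta$. Let $j\in\{0,\dots,b\}$ be the largest index with
\[
f(x_j)\ge\rho\,j .
\]
It exists because $f(x_0)\ge0$. From $\rho j\le f(x_j)\le f(x_b)<\theta$ we get
$j<b-w(u)+1$, and hence $j+w(u)\le b$. In particular $j<b$, so epoch $j$
contains a good step. Let $X$ be its parent, $v=v(X)$ and $k=j+w(v)$. Then
$j<k\le b$ by the choice of $u$.

By~\eqref{eq:parent} we have $c(X)\le j$ and $\rho j\le f(X)<\theta$. Thus
\eqref{eq:step} gives $f(X+v)>f(X)$, so $v\notin X$. The offspring is
therefore $X+v$, and its cost is at most $j+w(v)=k$. Lemma~\ref{lem:archive}
and~\eqref{eq:step} yield
\[
f(x_k)\ \ge\ f(X+v)\ \ge\ \min\{\theta,\ \rho\,k\}.
\]
But $f(x_k)\le f(x_b)<\theta$, and $f(x_k)<\rho k$ by the choice of $j$. This
contradiction completes the proof.
\end{proof}

The other two guarantees of~\cite{NR}, Theorem~2 and Corollary~1 there, concern
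uniform constraints. For completeness we derive them by combining good steps
with the classical recursion of~\cite{NWF}. This part is not new. The
$(1+\lambda)$-EA of~\cite{NR} also starts from $x_0=0^n$. In epoch $j$ it
creates $\lambda$ offspring of $x_j$, and $x_{j+1}$ is a best solution of cost
at most $j+1$ among these and $x_j$.

\begin{theorem}\label{thm:uniform}
Let $f$ be monotone and submodular, $c(X)=|X|$ and $B=r\le n$. With at least
$2en\ln n$ mutations per epoch, both the $(1+1)$-EA with archive and the
$(1+\lambda)$-EA return a $(1-1/e)$-approximation with probability at least
$1-1/n$.
\end{theorem}

\begin{proof}
Let $O$ be optimal with $|O|=r$, and now let $v(X)$ maximize $f(v\mid X)$ over
$v\in O$. Except with probability at most $r/n^2\le1/n$, every epoch $j$ has a
good step. For its parent $X$, inequality~\eqref{eq:sum} with $Y=X$ and $S=O$
gives
\[
f(O)-f(x_{j+1})\le f(O)-f(X+v(X))
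\le\bigl(1-\tfrac1r\bigr)\bigl(f(O)-f(X)\bigr)
\le\bigl(1-\tfrac1r\bigr)\bigl(f(O)-f(x_j)\bigr).
\]
Hence $f(O)-f(x_r)\le(1-1/r)^r f(O)\le f(O)/e$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The guarantee for the $(1+1)$-EA with archive under general cost constraints
rests on two facts. Every solution admits an insertion that reaches the target
value or gains value at a fixed rate, and the archive preserves this gain until
the bound allows it. Applied to one epoch, these facts give the theorem of
Neumann and Rudolph. They also raise its ratio from about $0.316$ to $1/2$ for
submodular functions, and from order $\alpha_f^2$ to order $\alpha_f$ when
$\alpha_f$ is small. We do not know whether $\alpha_f/(1+\alpha_f)$ is tight
for this algorithm.

\begin{thebibliography}{99}

\bibitem{FNS}
M.~Feldman, Z.~Nutov, and E.~Shoham.
Practical budgeted submodular maximization.
arXiv:2007.04937, 2020.

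\bibitem{FN}
T.~Friedrich and F.~Neumann.
Maximizing submodular functions under matroid constraints by evolutionary
algorithms.
\emph{Evolutionary Computation}, 23(4):543--558, 2015.

\bibitem{LQ}
D.-X. Liu and C.~Qian.
Improved theoretically-grounded evolutionary algorithms for subset selection
with a linear cost constraint.
In \emph{ICML 2025}, PMLR 267, pages 39275--39294.

\bibitem{NWF}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher.
An analysis of approximations for maximizing submodular set functions~I.
\emph{Mathematical Programming}, 14:265--294, 1978.

\bibitem{NR}
F.~Neumann and G.~Rudolph.
Archive-based single-objective evolutionary algorithms for submodular
optimization.
arXiv:2406.13414, 2024.

\bibitem{NW}
F.~Neumann and C.~Witt.
Fast Pareto optimization using sliding window selection.
In \emph{ECAI 2023}. arXiv:2305.07178.

\bibitem{QSYT}
C.~Qian, J.-C. Shi, Y.~Yu, and K.~Tang.
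On subset selection with general cost constraints.
In \emph{IJCAI 2017}, pages 2613--2619.

\bibitem{RNNF}
V.~Roostapour, A.~Neumann, F.~Neumann, and T.~Friedrich.
Pareto optimization for subset selection with dynamic cost constraints.
\emph{Artificial Intelligence}, 302, 2022.
Numbering as in arXiv:1811.07806.

\bibitem{YZA}
G.~Yaroslavtsev, S.~Zhou, and D.~Avdiukhin.
``Bring your own greedy''+Max: Near-optimal $1/2$-approximations for
submodular knapsack.
In \emph{AISTATS 2020}. arXiv:1910.05646.

\bibitem{ZV}
H.~Zhang and Y.~Vorobeychik.
Submodular optimization with routing constraints.
In \emph{AAAI 2016}.

\bibitem{ZBP}
Y.~Zhu, S.~Basu, and A.~Pavan.
Improved evolutionary algorithms for submodular maximization with cost
constraints.
In \emph{IJCAI 2024}, pages 7082--7090.
Numbering as in arXiv:2405.05942.

\end{thebibliography}
\end{document}
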